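# A Quasi-Polynomial Time Approximation Scheme for Single-Item Stochastic Inventory Control with Multimodal Costs of Bounded Barrier Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite-horizon single-item inventory control with independent discrete demands, when the procurement and holding costs are step functions with any number of local minima. The *barrier ratio* of a cost function $f$ is the least $\beta\ge1$ such that $f(y)\le\beta\max\{f(x),f(z)\}$ whenever $x\le y\le z$. We prove that if the barrier ratios are bounded by a constant, then for every fixed $\epsilon>0$ a policy within a factor $1+\epsilon$ of optimal can be found in deterministic quasi-polynomial time. If in addition the procurement costs are unimodal, we obtain a fully polynomial time approximation scheme. Hardness results show that, unless P = NP, a fully polynomial scheme requires unimodal procurement costs, and an infinite barrier ratio precludes any polynomial time approximation.

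## 1 Introduction

In single-item stochastic inventory control, a manager chooses an order quantity in each of $T$ periods so as to minimize expected procurement and holding/backlogging costs. Halman, Klabjan, Mostagir, Orlin and Simchi-Levi [HKM+09] showed that the problem is #P-hard, and gave a fully polynomial time approximation scheme (FPTAS) for convex costs. Their algorithm stores a short approximation of each value function, and they point out that it depends on convexity. Later schemes of this kind use convexity or monotonicity.

Many costs have neither property. Under an all-units discount, a larger order can be cheaper than a smaller one. A nonconvex shortage penalty, averaged over the demand in a lead time, can have many local minima. This paper determines which cost shapes still permit near-optimal control.

The answer is governed by the *barrier ratio* $\beta(f)$, the least $\beta\ge 1$ for which

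$$f(y)\le\beta\max\{f(x),f(z)\}\qquad\text{for all }x\le y\le z. \tag{1}$$

Unimodal functions are those with $\beta(f)=1$. For an all-units discount, with or without a setup cost and a capacity, $\beta(f)$ is at most the ratio of the highest unit price to the lowest.

Let the costs be explicitly given step functions with barrier ratios at most $\beta$. Let the demands be independent with explicitly given distributions, and let $n$ be the binary input size. Our main result (Theorem 6.6) is an algorithm that finds a $(1+\epsilon)$-optimal policy in time

$$(\beta n/\epsilon)^{O(\beta^3\epsilon^{-1}\log(\beta T/\epsilon))}.$$

For constant $\beta$ this is a quasi-polynomial time approximation scheme (QPTAS). There is no limit on the number of local minima or on how much the costs vary between periods. If the procurement costs are unimodal, the time is polynomial in $n$, $\beta$ and $1/\epsilon$ (Theorem 6.4).

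Together with two reductions, these results classify every problem whose costs are unimodal or are drawn from finitely many other shapes (Corollary 6.7). The negative entries assume P $\ne$ NP.

| Procurement shapes | Holding shapes | Approximability |
|---|---|---|
| all unimodal | all ratios finite | FPTAS |
| all ratios finite, some above 1 | all ratios finite | QPTAS, no FPTAS |
| some ratio infinite | arbitrary | no finite factor in polynomial time |
| arbitrary | some ratio infinite | no finite factor in polynomial time |

We do not know whether the second case has a polynomial time scheme for each fixed $\epsilon$.

The usual method approximates each value function to within $1+\epsilon/T$. In the second case the procurement costs can encode subset sums, so this accuracy can require exponentially many pieces. Our algorithm therefore spends a fraction of the cost of each order on damping the oscillations of the value function that follows it. We then prove a self-improving estimate: if all the computed functions have short approximations at accuracy $\alpha$, they have only polynomially longer ones at accuracy $(1-\theta)\alpha$. Here $\theta$ depends only on $\beta$ and $\epsilon$. The proof runs many inventory trajectories under common demands and cancels them in pairs.

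Several ingredients come from other areas. The damping is the play operator of hysteresis theory [KP89], whose effect on variation is well known [Łoc13]. The cancellation resembles annihilating particle systems [Arr81] and variation diminishing arguments [Kar68]. The self-improving estimate is in the spirit of Gehring's lemma [Geh73]. We prove everything that we need about these ingredients.

Sections 2 and 3 give the notation and the model, and Section 4 proves the hardness results. Section 5 develops the tools. Section 6 presents and analyzes the algorithm. Section 7 treats oracle costs, lost sales, lead times and unbounded barrier ratios.

**Literature review**

The $K$-approximation sets of [HKM+09] were developed in [HKL+14] into a framework for scalar stochastic dynamic programs that are convex or monotone. The framework was extended to implicitly given distributions in [Hal20], and to convex problems with vector actions in [HN19].

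The closest earlier result is the FPTAS of Halman, Orlin and Simchi-Levi [HOS12]. It allows nondecreasing procurement costs, linear holding, backlogging and disposal costs, positive lead times, and demand given by an oracle. Our costs are more general, while our demands are listed explicitly. Constant-factor policies for setup costs and correlated demands appear in [LS13, SZCL14].

For deterministic demand, FPTASs under monotone cost structures are given in [VW01, CKP06]. Exact algorithms exist for particular discount schedules; see [Pap26] for a recent one. Unimodal expected holding costs have long been used to establish the optimality of $(s,S)$ policies [Vei66, FL17]. We know of no earlier approximation scheme for the stochastic problem that covers all costs of bounded barrier ratio.

## 2 Notation

All intervals are intervals of integers, and logarithms have base two. A *step function* $f:\mathbb Z\to[0,\infty]$ is constant on each of finitely many intervals, called its *pieces*. It is stored as a list of breakpoints and values. We set $\beta(f)=\infty$ if no finite $\beta$ satisfies (1).

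A step function is *unimodal* if $\beta(f)=1$. Equivalently, it is nonincreasing up to a minimizer and nondecreasing afterwards. For any step function $f$, define

$$\underline f(y)=\max\Big\{\min_{x\le y}f(x),\ \min_{z\ge y}f(z)\Big\}.$$

This function is unimodal, and every minimizer of $f$ minimizes it. If $\beta(f)$ is finite, then $\underline f\le f\le\beta(f)\underline f$.

## 3 Problem statement

The initial inventory $I_1\in\mathbb Z$ is given. In period $t=1,\dots,T$ the manager observes $I_t$, chooses $x_t\in\mathbb Z$, and pays $c_t(x_t)$. A negative $x_t$ is a disposal. Demand $D_t$ then occurs, the inventory becomes $I_{t+1}=I_t+x_t-D_t$, and $h_t(I_{t+1})$ is charged. The optimal value is

$$z^*=\min\ E\sum_{t=1}^T\big(c_t(x_t)+h_t(I_{t+1})\big),$$

where the minimum is over policies $x_t=x_t(I_t)$.

**Assumption 3.1.** *The demands are independent and integer valued. Each is given by a finite list of values and positive rational probabilities.*

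**Assumption 3.2.** *The costs $c_t$ and $h_t$ are explicitly given step functions with values in $\mathbb Z_+\cup\{\infty\}$.*

Infinite values express order capacities, storage limits, and bans on disposal or backlogging. We write $n$ for the binary input size and $m$ for the largest number of pieces of a cost function.

A *$K$-approximation algorithm* returns a number $\hat z\le Kz^*$ and a policy whose expected cost is at most $\hat z$. We assume throughout that $1/\epsilon$ is an integer greater than 1.

To speak of cost shapes, fix a step function with values in $\mathbb Z_+\cup\{\infty\}$ and call it a *template*. A function is *derived* from the template by composing it with a nondecreasing map $\mathbb Z\to\mathbb Z$, multiplying it by a positive integer, and setting it to $\infty$ outside some interval. None of these operations increases the barrier ratio.

For finite sets $\mathcal C,\mathcal H$ of templates, let $\Pi(\mathcal C,\mathcal H)$ be the problem in which each $c_t$ is unimodal or derived from a member of $\mathcal C$, and each $h_t$ is unimodal or derived from a member of $\mathcal H$.

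## 4 Hardness results

We reduce from Subset Sum [GJ79]: given positive integers $a_1,\dots,a_T$ and $b$, does some subset sum to $b$? The problem remains NP-hard when the cardinality $j$ of the subset is prescribed.

**Theorem 4.1.** *Suppose that* P $\ne$ NP.

1. *If some template in $\mathcal C$ is not unimodal, then $\Pi(\mathcal C,\mathcal H)$ has no FPTAS.*
2. *If some template in $\mathcal C\cup\mathcal H$ has infinite barrier ratio, then $\Pi(\mathcal C,\mathcal H)$ has no polynomial time $K$-approximation algorithm for any finite $K$.*

*Proof.* A template that is not unimodal takes values $\kappa_1,\kappa_2,\kappa_3$ at three increasing points, with $\kappa_2>\kappa:=\max\{\kappa_1,\kappa_3\}$. If its barrier ratio is infinite, the points can be chosen so that $\kappa=0$ or $\kappa_2=\infty$.

Suppose that the template is in $\mathcal C$, and put $L=1+b+\sum_t a_t$. Let $c_t$ equal $\kappa_1$ at $0$, $\kappa_3$ at $L+a_t$, $\kappa_2$ strictly between these points, and $\infty$ elsewhere. Set $I_1=0$. The only demand is $jL+b$, in period $T$. The only holding cost is $h_T$, which is zero at $0$ and infinite elsewhere.

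A subset of size $j$ with sum $b$ gives a plan of cost $Y=j\kappa_3+(T-j)\kappa_1\le T\kappa$. If there is no such subset, every plan of finite cost has $0<x_t<L+a_t$ for some $t$. It also has at least $j$ periods with $x_t>0$ and at least $T-j$ periods with $x_t<L+a_t$. Use the first count if $\kappa_1\le\kappa_3$ and the second otherwise. In both cases the cost is at least $Y+\kappa_2-\kappa$.

The relative gap is $\Omega(1/T)$, which proves part 1. If $\kappa=0$ or $\kappa_2=\infty$, any finite approximation factor distinguishes the two cases.

Finally, suppose that a template in $\mathcal H$ has infinite barrier ratio. Allow only $x_t=0$, set $I_1=b$, and let $D_t$ be uniform on $\{0,a_t\}$. The only cost is $h_T$, which equals $\kappa_1$, $\kappa_2$ and $\kappa_3$ at negative, zero and positive inventory, respectively. The required subset exists exactly when $z^*>0$ if $\kappa=0$, and exactly when $z^*=\infty$ if $\kappa_2=\infty$. ∎

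## 5 Partitions and configurations

All functions in this section are finite-valued step functions. Fix $U\ge1$ and put $\Lambda=\lfloor\log U\rfloor+1$.

**Definition 5.1.** *An $\alpha$-partition for $f>0$ is a partition of $\mathbb Z$ into intervals, called cells, on each of which $\max f\le(1+\alpha)\min f$. The least possible number of cells is $N(f,\alpha)$.*

A greedy scan of the pieces finds a smallest $\alpha$-partition. Let $\psi$ send each cell to a maximizer of $f$ in that cell, and define $\mathrm{Compress}(f,\alpha)=f\circ\psi$. This function lies between $f$ and $(1+\alpha)f$. It is the analogue of the approximation induced by a $K$-approximation set in [HKM+09]. We shall use the fact that $\psi$ is nondecreasing.

**Definition 5.2.** *Let $M\ge 1$ be an integer. An $M$-configuration is a list of particles at weakly increasing integer positions, whose labels spell $\mathsf A^M(\mathsf{BA})^j\mathsf A^{M-1}$ for some $j\ge0$. Its balance under $f$ is*

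$$\Delta(f)=\sum_{\mathsf B\text{-particles }b}f(b)-\sum_{\mathsf A\text{-particles }a}f(a).$$

*The class $\mathcal V_M$ consists of the nonnegative functions with $\Delta(f)\le0$ for every $M$-configuration.*

We use the same letter for a particle and its position. A 1-configuration alternates between the labels and has $\mathsf A$ at both ends. In particular,

$$f(y)\le f(x)+f(z)\qquad\text{for }f\in\mathcal V_1\text{ and }x\le y\le z. \tag{2}$$

**Lemma 5.3.** *Let $f$ take values in $[1,U]$.*

1. *If $N(f,\alpha)\ge4\Lambda k$, there are $v>0$ and a 1-configuration with $k$ $\mathsf A$-particles, all of $f$-value in $[v,2v)$, such that*
$$\Delta(f)>\alpha Z-2v(1+\alpha).$$
*Here $Z$ is the total value of the $\mathsf A$-particles.*
2. *If $f\in\mathcal V_M$ and $\alpha\le1$, then $N(f,\alpha)\le20\Lambda M/\alpha$.*

*Proof.* In a smallest partition, the union of two adjacent cells contains points $a,b$ with $f(b)>(1+\alpha)f(a)$. Grouping the cells in twos gives $2\Lambda k$ such pairs in disjoint intervals. Some $k$ of them have the same left-to-right orientation and have $f(a)$ in the same range $[v,2v)$, with $v$ a power of two. Delete the point $b$ at one end of this list. What remains is a 1-configuration whose $\mathsf B$-particles have total value greater than $(1+\alpha)(Z-2v)$. This proves part 1.

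For part 2, add $M-1$ copies of each end particle. Membership in $\mathcal V_M$ shows that the original balance is at most $4v(M-1)$. Hence $\alpha kv\le\alpha Z<4Mv$. This is impossible for $k=\lceil4M/\alpha\rceil$, so $N(f,\alpha)<4\Lambda\lceil4M/\alpha\rceil\le20\Lambda M/\alpha$. ∎

Orders can make inventory trajectories cross. The next lemma removes the crossings by letting a $\mathsf B$-particle join the $\mathsf A$-particle that would pass it.

**Lemma 5.4.** *Consider an $M$-configuration, an integer $x^0$, and an integer move $x_a$ for each $\mathsf A$-particle $a$. There is a partial matching between $\mathsf A$- and $\mathsf B$-particles with the following properties.*

1. *For each matched pair $(a,b)$, the number $a+x_a-b$ lies weakly between $x^0$ and $x_a$.*
2. *The unmatched particles, placed at $a+x_a$ and $b+x^0$, form an $M$-configuration. If $M=1$, they keep their order in the list.*

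*Proof.* Shift every particle by $x^0$, and then treat the $\mathsf A$-particles one at a time. Suppose that the target $a+x_a$ of the current particle is to its right; the other direction is symmetric.

While the next particle in the list is strictly left of the target, proceed as follows. If it has label $\mathsf A$, exchange the two list entries. If it has label $\mathsf B$, match the two particles, delete them, and go on to the next $\mathsf A$-particle. A particle that is not deleted is placed at its target.

An exchange leaves the word of labels unchanged, and no exchange occurs when $M=1$. Deleting two adjacent particles with different labels reduces $j$ by one. This gives part 2. For a matched pair, $b+x^0$ lies between $a+x^0$ and $a+x_a$, which gives part 1. ∎

**Proposition 5.5.**

1. *Every nonnegative unimodal function is in $\mathcal V_1$.*
2. *Let $\beta$ be an integer. A nonnegative function with at most $m$ pieces and barrier ratio at most $\beta$ is in $\mathcal V_{m\beta+1}$.*
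3. *The class $\mathcal V_M$ is closed under nonnegative linear combinations, and under $f\mapsto f\circ\psi$ for nondecreasing $\psi$.*
4. *If $f\in\mathcal V_M$ and $c\ge0$ is unimodal, then $g(z)=\min_x\{c(x)+f(z+x)\}$ is in $\mathcal V_M$.*

*Proof.* For part 1, fix a minimizer. Charge each $\mathsf B$-particle to the left of it to its predecessor, and every other $\mathsf B$-particle to its successor. Each is charged to a particle of at least its own value, and no particle is charged twice.

For part 2, pair each $\mathsf B$-particle with its successor. All but fewer than $m$ pairs lie within one piece and contribute zero. At least $m\beta$ unpaired $\mathsf A$-particles remain at each end of the list. By (1), the value of any $\mathsf B$-particle is at most the total value of any $\beta$ of them from the left end and any $\beta$ from the right end. This pays for the remaining pairs.

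Part 3 follows from the definition.

For part 4, let $x^0$ minimize $c$, let $x_a$ attain $g(a)$, and apply Lemma 5.4. A matched $b$ can reach $a+x_a$ at cost at most $c(x_a)$, so $g(b)\le g(a)$. The unmatched particles satisfy

$$g(b)\le c(x^0)+f(b+x^0),\qquad g(a)\ge c(x^0)+f(a+x_a).$$

Among them the $\mathsf A$-particles are more numerous. Thus $\Delta(g)$ is at most the balance of the new configuration under $f$, which is nonpositive. ∎

Our last tool is the *play operator* $P_\tau$, for $\tau\ge0$. The function $F=P_\tau f$ equals $f$ on the leftmost piece of $f$, and is continued by

$$F(y)=\operatorname{median}\{f(y),\ F(y-1),\ f(y)+\tau\}.$$

It is constant on the pieces of $f$, and $f\le F\le f+\tau$.

**Lemma 5.6.** *Let $f$ have minimum $\lambda$ on a cell of an $\alpha$-partition. Let $0<\eta\le1/2$, let $\tau\ge\eta\alpha\lambda$, and put $F=P_\tau f$. The cell does not contain points $y_1<y_1'\le y_2<y_2'$ with $F(y_i')-F(y_i)>(1-\eta)\alpha\lambda$ for both $i=1,2$.*

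*Proof.* For $y<y'$ in the cell, the recursion gives

$$\min\{F(y),\lambda+\tau\}\le F(y')\le\max\{F(y),(1+\alpha)\lambda\}. \tag{3}$$

Suppose that the four points exist. Since $F(y_1)\ge\lambda$, we have $F(y_1')>\lambda+(1-\eta)\alpha\lambda$. By (3), $F(y_2')\le(1+\alpha)\lambda$, so

$$F(y_2)<\lambda+\eta\alpha\lambda\le\min\{F(y_1'),\lambda+\tau\}.$$

This forces $y_1'<y_2$, and then contradicts (3). ∎

## 6 The approximation schemes

In this section $\beta$ is an integer upper bound on the barrier ratios of all the cost functions.

### 6.1 Preliminaries

We first make all values finite and positive. Let $Q$ be the product, over $t$, of a common denominator of the probabilities of $D_t$. Let $\Phi$ be the sum of the largest finite values of the $2T$ cost functions.

Replace $\infty$ by $2Q\Phi+1$. A policy whose cost was finite keeps that cost, which is at most $\Phi$. Every other policy now costs more than $2\Phi$. A $(1+\epsilon)$-approximation for the new instance therefore either is one for the old instance or certifies that $z^*=\infty$.

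Next multiply all costs by $(T+1)Q$, add 1 to each $h_t$, and introduce a terminal cost of 1. A policy of cost $z$ now costs $(T+1)(Qz+1)$, where $Qz$ is an integer. If $\hat z$ is a $(1+\epsilon/2)$-approximation after this change, then $(\lfloor\hat z/(T+1)\rfloor-1)/Q$ is a $(1+\epsilon)$-approximation before it, even when the optimum was zero.

Neither change increases a barrier ratio. We work with the resulting instance, and put $U=1+\sum_t(\max c_t+\max h_t)$. Then $\Lambda$ is polynomial in $n$. The optimal value functions satisfy $g_{T+1}\equiv1$ and

$$g_t(I)=\min_x\big\{c_t(x)+E\,(h_t+g_{t+1})(I+x-D_t)\big\}.$$

### 6.2 Algorithm

For a procurement cost $c$, fix a minimizer $x^0$ and call it the *default order*. For $\sigma\ge0$ define

$$\mathrm{Order}_\sigma(c,f)(z)=\min\Big\{c(x^0)+f(z+x^0),\ \ \min_{x}\big[c(x)+(P_{\sigma c(x)}f)(z+x)\big]\Big\}. \tag{4}$$

The default order is evaluated exactly. Any other order $x$ sees a damped continuation value, which overestimates its cost by at most $\sigma c(x)$.

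> **Algorithm 1** (parameter $\sigma\in\{0,\epsilon/8\}$)
>
> Let $\delta:=\epsilon/(8T)$ and $\hat g_{T+1}:\equiv1$.
>
> For $t:=T$ down to $1$:
>
> 1. $r_t:=h_t+\hat g_{t+1}$
> 2. $y_t(z):=E\,r_t(z-D_t)$
> 3. $g'_t:=\mathrm{Order}_\sigma(c_t,y_t)$
> 4. $\hat g_t:=\mathrm{Compress}(g'_t,\delta)$
>
> Return $\hat g_1(I_1)$, and the policy that at inventory $I$ in period $t$ places an order attaining $g_t'(I)$.

### 6.3 Analysis

List the computed functions in the order $\hat g_1,g_1',y_1,r_1,\hat g_2,\dots,\hat g_{T+1}$, and rename them $f_0,\dots,f_S$, where $S=4T$. All of them take values in $[1,U]$. Each *stage* $s<S$ has one of three types.

- In a *map stage*, $f_s(z)=E\,f_{s+1}(\psi(z))$ for a nondecreasing map $\psi$, which may be random. These are lines 2 and 4.
- In a *holding stage*, $f_s=h+f_{s+1}$.
- In an *order stage*, $f_s=\mathrm{Order}_\sigma(c,f_{s+1})$.

Put $N^*(\alpha)=\max_sN(f_s,\alpha)$.

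**Lemma 6.1.** *Algorithm 1 is a $(1+\epsilon/2)$-approximation algorithm.*

*Proof.* Compression and the play operator never lower a function. By backward induction, the returned policy therefore has cost-to-go at most $g_t'\le\hat g_t$. In the other direction,

$$g_t'(I)\le\min_x\{(1+\sigma)c_t(x)+y_t(I+x)\}.$$

Induction gives $\hat g_t\le(1+\sigma)(1+\delta)^{T+1-t}g_t$. This factor is at most $e^{\epsilon/4}\le1+\epsilon/2$. ∎

**Lemma 6.2.** *Running Algorithm 1, and computing an order of its policy, take time polynomial in $n$, $1/\epsilon$ and $N^*(\delta)$.*

*Proof.* The function $\hat g_{t+1}$ has at most $N^*(\delta)$ pieces. Lines 1 and 2 add polynomially many shifted step functions.

In line 3, a piece of $c_t$ with value $\kappa$ contributes $\kappa$ plus the minimum of $P_{\sigma\kappa}y_t$ over a sliding interval. This minimum changes only when an end of the interval passes a breakpoint of $y_t$. So $g'_t$ and its minimizing orders can be listed within the stated time.

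All values are multiples of $\epsilon/(8Q)$ and are at most $2U$. Every breakpoint is a signed sum of $O(T)$ input integers and ones. Hence all numbers have polynomial length. ∎

It remains to bound $N^*(\delta)$. We begin with a coarse estimate. Put $C=2\beta$. Define $w_S\equiv1$, and obtain $w_s$ from $w_{s+1}$ according to the type of stage $s$:

$$w_s(z)=E\,w_{s+1}(\psi(z)),\qquad w_s=\underline h+w_{s+1},\qquad\text{or}\qquad w_s(z)=\min_x\{\underline c(x)+w_{s+1}(z+x)\}.$$

The maps $\psi$ are the same ones that define $f_s$.

**Lemma 6.3.** *For every $s$ we have $w_s\le f_s\le Cw_s$, and*

$$f_s(y)\le C\big(w_s(x)+w_s(z)\big)\qquad\text{for }x\le y\le z. \tag{5}$$

*Moreover, $N^*(2C)\le20\Lambda$.*

*Proof.* The first claim follows by backward induction from $\underline h\le h\le\beta\underline h$ and $\underline c\le c\le(1+\sigma)c\le C\underline c$. By Proposition 5.5, $w_s\in\mathcal V_1$, so (2) gives (5). A 1-partition for $w_s$ is a $2C$-partition for $f_s$, and Lemma 5.3 bounds its size. ∎

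**Theorem 6.4.** *Suppose that Assumptions 3.1 and 3.2 hold, that every $c_t$ is unimodal, and that $\beta(h_t)\le\beta$ for all $t$. Then a $(1+\epsilon)$-approximation can be computed in time polynomial in $n$, $\beta$ and $1/\epsilon$.*

*Proof.* Take $\sigma=0$, so that (4) is the ordinary minimization over orders. By Proposition 5.5, every $f_s$ is in $\mathcal V_{m\beta+1}$. Lemma 5.3 gives $N^*(\delta)\le20\Lambda(m\beta+1)/\delta$. Now apply Lemmas 6.1 and 6.2. ∎

For general procurement costs, we pass from accuracy $2C$ to accuracy $\delta$ by repeated use of the following estimate.

**Lemma 6.5.** *Let $\sigma=\epsilon/8$ and $\theta=\sigma/(144C^3)$. For every $0<\alpha\le2C$,*

$$N^*\big((1-\theta)\alpha\big)\le\frac{6400\,\Lambda C^3S^2m}{\theta\alpha}\,N^*(\alpha).$$

The proof moves a configuration forward through the stages and removes its particles in pairs. Most removed pairs differ in value by a fraction noticeably smaller than $\alpha$. However, we must also remove particles that become too valuable relative to the rest, and for those we only have the bound $\alpha$. The key step shows that such particles cannot account for nearly all of the value.

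*Proof.* Write $N=N^*(\alpha)$, and fix an $\alpha$-partition with at most $N$ cells for each $f_s$. Put

$$\rho=\frac{\alpha}{4C^2},\qquad\eta=\frac{\sigma}{4C^2},\qquad R=\Big\lceil\frac{10CSmN}{\theta\alpha}\Big\rceil,\qquad k=80C^2RS.$$

Then $C\rho\le1/2$, $\sigma\rho=\eta\alpha$, and $\eta=36C\theta\le1/2$.

It suffices to prove $N^*((1-\theta)\alpha)<4\Lambda k$. Suppose that this fails for some $f_{s_0}$. Lemma 5.3 gives a 1-configuration with $k$ $\mathsf A$-particles, whose values lie in $[v,2v)$ and total $Z\ge kv$. Since $\theta\alpha Z\ge10Cv\ge2v(1+2C)$, its balance satisfies

$$\Delta(f_{s_0})>(1-2\theta)\alpha Z. \tag{6}$$

We shall derive the opposite inequality.

**Step 1: the process.** At stage $s$, the *value* of a particle is $f_s$ at its position. Let $Z_s$ be the total value of the $\mathsf A$-particles at the beginning of the stage. Call an $\mathsf A$-particle *heavy* if its value exceeds $Z_s/R$. Fewer than $R$ particles are heavy in any stage.

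In an order stage, give each $\mathsf A$-particle $a$ a move $x_a$ attaining (4), choosing $x^0$ whenever the first term attains the minimum. Call $a$ *costly* if it is not heavy, $x_a\ne x^0$, and $c(x_a)>\rho f_s(a)$.

For $s=s_0,\dots,S-1$, perform the following operations.

- **(a)** Remove each heavy or costly $\mathsf A$-particle, other than the last particle of the list, together with its successor. Then, if the last particle is heavy or costly and a $\mathsf B$-particle remains, remove the last particle with its current predecessor.
- **(b)** In an order stage, apply Lemma 5.4 to the remaining particles and remove the matched pairs.
- **(c)** Move the survivors. In a map stage, draw $\psi$ independently of the past and apply it to all of them. In a holding stage they stay in place. In an order stage they move to $a+x_a$ and $b+x^0$.

The process stops as soon as no $\mathsf B$-particle remains. The list is always a 1-configuration, and the survivors keep their order. All removals in a stage are determined before its random map is drawn.

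Until its removal, the value of an $\mathsf A$-particle is a nonnegative supermartingale. Indeed, its conditional expectation is preserved in a map stage, and it cannot increase in the other stages. Let $H$ be the expected total value, at removal, of the $\mathsf A$-particles that are heavy when removed. Let $G$ be the corresponding quantity for the other removed $\mathsf A$-particles. Optional stopping gives

$$H+G\le Z,\qquad EZ_s\le Z. \tag{7}$$

The *excess* of a pair $(a,b)$ removed at stage $s$ is $f_s(b)-f_s(a)$. Removing the pair lowers the balance by exactly this amount. Let $\mu_s$ be the largest value of any particle at the beginning of stage $s$, or zero if the process has stopped.

We next consider the effect of operation (c) on the balance.

- In a map stage, the balance is preserved in conditional expectation.
- In an order stage, it cannot decrease. This follows from $f_s(b)\le c(x^0)+f_{s+1}(b+x^0)$ and $f_s(a)\ge c(x^0)+f_{s+1}(a+x_a)$, since the $\mathsf A$-particles are more numerous.
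- In a holding stage, it decreases by $\Delta(h)\le m\mu_s$. Here we use that $h\le f_s$, and that fewer than $m$ $\mathsf B$-particles lie in a different piece of $h$ from their predecessor.

The final balance is nonpositive, because either $f_S\equiv1$ has been reached or no $\mathsf B$-particle is left. Consequently,

$$\Delta(f_{s_0})\le E[\text{sum of all excesses}]+m\sum_sE\mu_s. \tag{8}$$

**Step 2: the excesses.** We show that, apart from a few *exceptional* pairs in each stage, the excess is at most $\alpha f_s(a)$ if $a$ is heavy, and at most $(1-\eta)\alpha f_s(a)$ otherwise. If the last particle is removed in (a), we declare its pair exceptional. The other pairs removed in (a) span intervals $[a,b]$ that meet at most in endpoints.

*Heavy pairs.* At most $N$ of these intervals cross a cell boundary of $f_s$, and we declare them exceptional. The rest have excess at most $\alpha f_s(a)$.

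*Costly pairs.* Consider the pairs whose move $x_a$ lies in a given piece of $c$. Let this piece have value $\kappa$ and left endpoint $p\ge-\infty$, and put $F=P_{\sigma\kappa}f_{s+1}$. Particle $a$ lands at $y=a+x_a$. With a move in the same piece, $b$ can land at $y'=\max\{y,b+p\}$. The excess is therefore at most $F(y')-F(y)$.

If $y'=y$, there is nothing to prove. Otherwise $[y,y']\subseteq[a+p,b+p]$, so these landing intervals also meet at most in endpoints. At most $N$ of them cross a cell boundary of $f_{s+1}$, and we declare them exceptional.

If a landing interval lies within a cell of minimum $\lambda$, then $f_s(a)\ge f_{s+1}(y)\ge\lambda$, and

$$\sigma\kappa>\sigma\rho f_s(a)\ge\eta\alpha\lambda.$$

By Lemma 5.6, all but at most one of the pairs landing in that cell have excess at most $(1-\eta)\alpha\lambda\le(1-\eta)\alpha f_s(a)$. We declare the remaining one exceptional. Over all the pieces of $c$, this creates at most $2mN$ exceptional pairs.

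*Matched pairs.* If $x_a=x^0$, then $a=b$ and the excess is zero. Otherwise $c(x_a)\le\rho f_s(a)$, since $a$ survived (a). Particle $b$ can reach $a+x_a$ by a move between $x^0$ and $x_a$, and by (1) this move costs at most $\beta c(x_a)$. Hence

$$f_s(b)\le(1+\sigma)\beta c(x_a)+f_{s+1}(a+x_a)\le(1+C\rho)f_s(a).$$

Since $C\rho=\alpha/(4C)\le(1-\eta)\alpha$, the claimed bound holds.

**Step 3: the exceptional terms.** There are at most $1+N+2mN$ exceptional pairs in stage $s$, each of excess at most $\mu_s$. By (5), $\mu_s$ is at most $C$ times the sum of the values of the two end particles.

Initially this gives $\mu_{s_0}\le4Cv\le2CZ/R$. For $s>s_0$, the two end particles were identified before the move in stage $s-1$, and neither was heavy in that stage. Each has conditional expected value at most $Z_{s-1}/R$. By (7), $E\mu_s\le2CZ/R$ for all $s$.

The exceptional pairs and the last term of (8) thus contribute at most

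$$S\cdot5mN\cdot\frac{2CZ}{R}\le\theta\alpha Z.$$

Using Step 2 and (7), we obtain

$$\Delta(f_{s_0})\le\alpha H+(1-\eta)\alpha G+\theta\alpha Z\le\alpha\big((1-\eta)Z+\eta H+\theta Z\big). \tag{9}$$

**Step 4: the heavy particles.** We claim that

$$H\le\Big(1-\frac1{12C}\Big)Z. \tag{10}$$

Introduce $J=2CRS$ *left guards* at the initial position of the first particle, and $J$ *right guards* at that of the last. Guards have no influence on the process. A guard is either *free* or *attached* to an $\mathsf A$-particle, which is then called *marked*. Initially all guards are free. They obey the following rules.

- An attached guard travels with its particle. When the particle is removed, the guard is discarded if the particle is heavy. Otherwise the guard becomes free at that position.
- A free guard moves during operation (c). It follows $\psi$ in a map stage and stays put in a holding stage. In an order stage it makes a move attaining the minimum that defines $w_s$.
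- After an order stage, as long as some free left guard is strictly to the right of an unmarked $\mathsf A$-particle, attach that guard to the first unmarked $\mathsf A$-particle in the list. Then treat the right guards symmetrically.

Each particle carries at most one guard. The maps are nondecreasing and the survivors keep their order. Hence, at the beginning of every stage, each unmarked $\mathsf A$-particle lies weakly between every remaining left guard and every remaining right guard. Fewer than $RS$ guards are ever discarded, so at least $J/2$ of each kind remain.

We first bound the value of a particle when it becomes marked. Suppose that a left guard moves from $\ell$ to $\ell'$ and is then attached to a particle that moved from $a$ to $a+x_a$. We have $\ell\le a$ and $a+x_a<\ell'$, so

$$x_a<\ell'-a\le\ell'-\ell.$$

Either $x_a=x^0$, which minimizes $\underline c$, or $\underline c(x_a)\le\rho f_s(a)$. In both cases unimodality of $\underline c$ yields

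$$w_s(a)\le\underline c(\ell'-a)+w_{s+1}(\ell')\le\rho f_s(a)+w_s(\ell).$$

Since $f_s\le Cw_s$ and $C\rho\le1/2$, it follows that

$$f_{s+1}(a+x_a)\le f_s(a)\le2Cw_s(\ell). \tag{11}$$

The same holds for right guards.

Define the *weight* of a guard at stage $s$ to be $w_s$ at its position. During a spell in which the guard is free, its weight is a nonnegative supermartingale. A spell starts either initially, with weight at most $2v$, or at the removal of a particle counted in $G$, with weight at most that particle's value. The starting weights of all spells therefore have expected sum at most

$$\Gamma:=4Jv+G.$$

An order stage involves no randomness, so an attachment is already determined when the guard is at $\ell$. Optional stopping and (11) give two conclusions:

- At the beginning of any fixed stage, the free guards have expected total weight at most $\Gamma$.
- The particles that become marked have expected total value at most $2C\Gamma$ at the time of marking.

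Particle values are supermartingales too. Thus marked particles contribute at most $2C\Gamma$ to $H$. Since $w_s\le f_s$, the attached guards have expected total weight at most $2C\Gamma$ at any fixed stage.

For an unmarked particle, average (5) over the remaining left and right guards. Its value is at most $2C/J$ times the total weight of all remaining guards. There are fewer than $R$ heavy particles in each of at most $S$ stages. So unmarked particles contribute to $H$ at most

$$RS\cdot\frac{2C}{J}\cdot(2C+1)\Gamma=(2C+1)\Gamma.$$

Altogether $H\le5C\Gamma$. Now $4Jv=kv/(10C)\le Z/(10C)$ and $G\le Z-H$. Hence $(5C+1)H\le(5C+\tfrac12)Z$, which implies (10).

**Step 5: conclusion.** Substitute (10) into (9) and use $\eta/(12C)=3\theta$. We obtain $\Delta(f_{s_0})\le(1-2\theta)\alpha Z$, contradicting (6). ∎

**Theorem 6.6.** *Suppose that Assumptions 3.1 and 3.2 hold and that all the $c_t$ and $h_t$ have barrier ratio at most $\beta$. Then a $(1+\epsilon)$-approximation can be computed deterministically in time*

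$$(\beta n/\epsilon)^{O(\beta^3\epsilon^{-1}\log(\beta T/\epsilon))}.$$

*Proof.* Take $\sigma=\epsilon/8$. Start from $N^*(2C)\le20\Lambda$, and apply Lemma 6.5 until the accuracy is at most $\delta$. The number of applications is at most

$$\lceil\theta^{-1}\ln(2C/\delta)\rceil=O\big(\beta^3\epsilon^{-1}\log(\beta T/\epsilon)\big).$$

Each application has $\alpha>\delta$, and so multiplies the bound by $(\beta n/\epsilon)^{O(1)}$. Lemmas 6.1 and 6.2 complete the proof. ∎

For fixed $\epsilon$, the time remains quasi-polynomial even when $\beta$ is polylogarithmic in $n$.

**Corollary 6.7.** *Let $\mathcal C,\mathcal H$ be finite sets of templates.*

1. *If all barrier ratios are finite and every member of $\mathcal C$ is unimodal, then $\Pi(\mathcal C,\mathcal H)$ has an FPTAS.*
2. *If all barrier ratios are finite and some member of $\mathcal C$ is not unimodal, then it has a QPTAS and a polynomial time constant-factor algorithm. It has no FPTAS unless* P = NP.
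3. *If some barrier ratio is infinite, then it has no polynomial time algorithm with a finite approximation factor unless* P = NP.

*Proof.* For the constant-factor algorithm, apply Theorem 6.4 with the procurement costs $\beta\underline c_t$, which lie between $c_t$ and $\beta c_t$. The other claims are Theorems 4.1, 6.4 and 6.6. ∎

## 7 Extensions

### 7.1 Costs given by oracles

Suppose that each cost is infinite outside a given bounded interval, and is given inside it by a polynomial time oracle with nonnegative integer values. Suppose also that we are given a partition of that interval into intervals of monotonicity.

Round each value up to the next member of the sequence defined by $v_0=0$ and $v_{i+1}=\max\{v_i+1,\lfloor(1+\epsilon)v_i\rfloor\}$. As in [HKM+09], binary search lists the resulting step function in polynomial time. The rounding multiplies costs and barrier ratios by at most $1+\epsilon$. It preserves unimodality, because it is a nondecreasing transformation of the values.

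Theorems 6.4 and 6.6 therefore hold in this model, after dividing $\epsilon$ by a constant. Theorem 6.4 covers convex costs on bounded ranges, as well as setup costs and capacities for both ordering and disposal. Theorem 6.6 also covers all-units discounts with any number of price breaks, provided that the unit prices within each period have bounded ratio.

### 7.2 The lost sales model

Suppose that $h_t$ is charged on $z=I_t+x_t-D_t$, and that the next inventory is $\max\{z,0\}$. This inserts one more map stage in each period. Both theorems hold with $S=5T$, and no relation between lost sales penalties and procurement costs is needed.

### 7.3 Arbitrary lead time

Consider the backlogging model with a lead time $L\le T$ that is part of the input, and with no orders outstanding initially. Apply the normalization of Section 6.1. The standard reduction to inventory position replaces $h_t$, for $t\le T-L$, by

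$$\bar h_t(z)=E\,h_{t+L}(z-D_{t+1}-\dots-D_{t+L}).$$

Compute this expectation one demand at a time, compressing with accuracy $\delta$ after each step. All the intermediate functions lie in $\mathcal V_{m\beta+1}$. By Lemma 5.3, the time is polynomial in $n$, $\beta$ and $1/\epsilon$. The result $\tilde h_t$ lies between $\bar h_t$ and $(1+\delta)^T\bar h_t$.

Let $u$ be the same expectation with $\underline h_{t+L}$ in place of $h_{t+L}$. Then $u\in\mathcal V_1$ and $u\le\tilde h_t\le2\beta u$, so (2) gives $\beta(\tilde h_t)\le4\beta$. The holding costs of the first $L$ periods do not depend on the policy and are estimated in the same way. After clearing denominators and dividing $\epsilon$ by a constant, both theorems apply. For narrower classes of costs, lead times were already handled in [HOS12].

### 7.4 Unbounded barrier ratios

Let the costs be arbitrary step functions, and choose unimodal step functions $c_t^+\ge c_t$ and $h_t^+\ge h_t$ as part of the input. Write $z(\pi)$ and $z^+(\pi)$ for the expected cost of a policy $\pi$ under the two cost systems.

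The function $c_t+\epsilon c_t^+$ lies between $\epsilon c_t^+$ and $(1+\epsilon)c_t^+$, so its barrier ratio is at most $1+1/\epsilon$. The same is true for the holding costs. For fixed $\epsilon$, Theorem 6.6 therefore finds in quasi-polynomial time a policy of cost at most

$$(1+\epsilon)\min_\pi\big(z(\pi)+\epsilon z^+(\pi)\big).$$

## 8 Conclusions and Future Research

Near-optimal single-item stochastic inventory control does not require convex, monotone or even unimodal costs. A bounded barrier ratio suffices for a quasi-polynomial scheme. In particular, unless P = NP, every problem $\Pi(\mathcal C,\mathcal H)$ that can be approximated within some finite factor in polynomial time can be approximated within every fixed factor $1+\epsilon$ in quasi-polynomial time.

The main remaining question is whether the logarithm in the exponent of Theorem 6.6 can be removed. It would also be interesting to treat stationary infinite-horizon problems with such costs, and problems with several items. For several items, Lemma 5.4 would need a replacement, since it uses the linear order of the inventory levels.
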